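\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tV}{\widetilde V}
\DeclareMathOperator{\tr}{tr}

\title{Discounted UCB with an Invalid Confidence Radius:\\ Guarantees and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted linear bandit algorithms use a bounded confidence radius that was believed to hold uniformly over time. Wu (2026) showed that it can be crossed with probability one and supplied larger, valid radii. We ask whether the algorithms should adopt a corrected radius, and we find that they should not. The noise term of the published regret bound for D-LinUCB is true for the unmodified algorithm, with its original constant, whenever $\delta\le1/8$. Moreover, the invalid radius is asymptotically optimal. For fixed dimension $d$ and memory $N=1/(1-\gamma)\to\infty$, its worst-case long-run regret per round, over stationary environments with adaptive action sets and unit noise, is
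\[
(1+o(1))\sqrt{\frac{d}{d+1}}\;d\,\sqrt{\frac{\log N}{N}},
\]
and no deterministic radius schedule has a smaller leading constant. Shrinking the radius by any fixed factor loses a power of $N$. Letting it grow without bound, as the anytime correction does, gives constant regret per round. The proofs replace the false inequality by two valid time-uniform inequalities that contain no $\log T$ term.
\end{abstract}

\section{Introduction}

Optimistic algorithms for linear bandits add a bonus to each estimated reward. The bonus is a width, which measures how little is known about the action, multiplied by a radius. The radius is normally taken from a time-uniform self-normalized inequality \citep{APS11}, and regret is bounded on the event that this inequality never fails.

When the parameter drifts, one discounts old observations by a factor $\gamma<1$ per round. The D-LinUCB algorithm of \citet{RVC19} does this with a radius that stays bounded as time passes, and LB-WeightUCB \citep{WZZ23} uses the same radius. \citet{Wu26} proved that the time-uniform inequality behind this radius is false, and that a valid nondecreasing boundary must grow at least like $\sqrt{\log t}$. Wu also pointed out that the resulting gap in a regret proof does not decide whether the algorithm is at fault.

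This note asks which radius the algorithms should use. We show that the answer is the one they already have. The claimed ellipsoid can fail infinitely often, but the total amount by which it fails is of lower order than the regret. The reason is a relaxation of a determinant to a trace in the definition of the radius. This relaxation wastes exactly as much as is needed: without it the regret guarantee is false, and with it the radius is optimal, including its leading constant. We also compute the worst-case long-run regret of both algorithms to first order. For D-LinUCB, the published constant $2\sqrt2$ becomes $\sqrt{d/(d+1)}$.

\paragraph{Relation to prior work.}
The repairs of \citet{Wu26} add about $2\log T$ to the squared radius. One can avoid the dependence on $T$ in expectation by choosing $\delta$ polynomially small in $1-\gamma$ and paying for each failed round, as \citet{GM11} do for finitely many arms. Both repairs change the algorithm, and we show that both increase its worst-case long-run regret. \citet{BAJC26} recently showed that undiscounted LinUCB has sublinear regret without valid confidence sets when the action set is smooth and strongly convex. Our upper bounds need no geometric assumption. One of our lower bounds adapts a design of \citet{LW82}. Section~\ref{sec:related} credits the other ideas we use.

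\paragraph{Organization.}
Section~\ref{sec:background} recalls the algorithms and the claimed regret bound. Section~\ref{sec:results} states the main theorems. Section~\ref{sec:upper} gives the inequalities that replace the false one, and Section~\ref{sec:lower} shows how other radii fail. Section~\ref{sec:related} discusses related work and scope. The longer proofs are in the appendix.

\section{Background and the Claimed Regret Bound}\label{sec:background}

\paragraph{The model.}
Let $(\F_t)$ be a filtration. In round $t$ the learner receives a finite, nonempty, $\F_{t-1}$-measurable set $\mathcal A_t\subset\{x\in\mathbb R^d:\|x\|\le L\}$. It chooses an $\F_{t-1}$-measurable $X_t\in\mathcal A_t$ and observes $Y_t=X_t^\top\theta_t+\eta_t$. The parameters are deterministic with $\|\theta_t\|\le B$. The noise $\eta_t$ is $\F_t$-measurable and conditionally $1$-sub-Gaussian; other noise levels follow by rescaling the rewards. The regret is
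\[
\Reg_T=\sum_{t=1}^Tg_t,\qquad g_t=\max_{x\in\mathcal A_t}(x-X_t)^\top\theta_t .
\]
Fix $\lambda,L,B>0$ and $\gamma,\delta\in(0,1)$, and call $N=1/(1-\gamma)$ the memory. The letter $C$ denotes positive constants that depend only on $d,\lambda,L,B,\delta$. Asymptotic notation refers to $N\to\infty$ with these five quantities fixed.

\paragraph{Discounted UCB.}
Define
\[
V_t=\lambda I+\sum_{s\le t}\gamma^{t-s}X_sX_s^\top,\qquad
\tV_t=\lambda I+\sum_{s\le t}\gamma^{2(t-s)}X_sX_s^\top,\qquad
S_t=\sum_{s\le t}\gamma^{t-s}\eta_sX_s,
\]
and $\widehat\theta_t=V_t^{-1}\sum_{s\le t}\gamma^{t-s}Y_sX_s$. Given radii $\beta_t\ge0$, the action $X_{t+1}$ maximizes the index $x^\top\widehat\theta_t+\beta_t\sigma_t(x)$. We treat two widths at once and attach a constant $c_\sigma$ to each:
\[
\begin{array}{lll}
\text{D-LinUCB:}&\sigma_t(x)=\|V_t^{-1}x\|_{\tV_t},&c_\sigma=\sqrt{d/(d+1)},\\[3pt]
\text{LB-WeightUCB:}&\sigma_t(x)=\|x\|_{V_t^{-1}},&c_\sigma=1.
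\end{array}
\]
Write $s_N=c_\sigma\sqrt{d/N}$. Since $\lambda I\preceq\tV_t\preceq V_t$, both widths satisfy
\begin{equation}\label{eq:widths}
\|V_t^{-1}x\|_{\tV_t}\le\sigma_t(x)\le\|x\|_{V_t^{-1}}\le\|x\|\,\lambda_{\min}(\tV_t)^{-1/2}.
\end{equation}
The \emph{published radius} of both algorithms is $\beta_t^\circ=\sqrt\lambda B+r_t$, where
\[
r_t=\sqrt{2\log\frac1\delta+d\log\frac{u_t}\lambda},\qquad
u_t=\lambda+\frac{L^2v_t}{d},\qquad v_t=\frac{1-\gamma^{2t}}{1-\gamma^2}.
\]
It increases to a finite limit $\beta_\infty^\circ\sim\sqrt{d\log N}$.

\paragraph{What is false and what is known.}
The false claim is that, with probability $1-\delta$, $\|S_t\|_{\tV_t^{-1}}\le r_t$ for all $t$. The underlying fixed-time mixture bound is true \citep{APS11}; see also \citet[Sections 4 and 5]{Wu26}. It says that for deterministic $t_0\le t$ and predictable vectors $Z_s$, the sums $S=\sum_{t_0<s\le t}\eta_sZ_s$ and $U=\lambda I+\sum_{t_0<s\le t}Z_sZ_s^\top$ satisfy
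\begin{equation}\label{eq:mixture}
\E[M\mid\F_{t_0}]\le1,\qquad M=\Bigl(\frac{\lambda^d}{\det U}\Bigr)^{1/2}\exp\Bigl(\tfrac12\|S\|_{U^{-1}}^2\Bigr).
\end{equation}

\paragraph{The claimed regret bound.}
The estimation error splits as $\widehat\theta_t-\theta_{t+1}=\varepsilon_t+b_t$, where
\[
\varepsilon_t=V_t^{-1}(S_t-\lambda\theta_{t+1}),\qquad
b_t=V_t^{-1}\sum_{s\le t}\gamma^{t-s}X_sX_s^\top(\theta_s-\theta_{t+1}).
\]
The drift term $D_T=2L\sum_{t<T}\|b_t\|$ vanishes in a stationary environment, that is, when $\theta_t$ is constant. In general, the deterministic bias analysis of \citet{WZZ23} gives $D_T\le CN^{3/2}\sum_{t<T}\|\theta_{t+1}-\theta_t\|$ for any sequence of actions. Theorem~2 of \citet{RVC19} consists of a bound on the drift term and the claim that, with probability $1-\delta$,
\begin{equation}\label{eq:claimed}
\Reg_T\le D_T+2\sqrt2\,\beta_T^\circ\sqrt{T\Lambda_T},\qquad
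\Lambda_T=dT\log\frac1\gamma+d\log\Bigl(1+\frac{L^2N}{\lambda d}\Bigr).
\end{equation}
Their proof of \eqref{eq:claimed} takes place on an event that can have probability zero.

\section{The Published Radius Is Sufficient and Optimal}\label{sec:results}

We first give regret guarantees for the unmodified algorithms, and then compare the published radius with all other schedules. Each theorem holds for both widths. The proofs are in Appendix~\ref{app:main}.

\subsection{Regret guarantees}

\begin{theorem}[The claimed bound holds]\label{thm:claimed}
Let $\gamma\in(0,1)$, $\delta\le1/8$ and $T\ge1$. Suppose that the mean rewards of any two actions offered in the same round differ by at most $2\beta_T^\circ$. With the published radius, \eqref{eq:claimed} holds with probability at least $1-\delta$.
\end{theorem}

The assumption is the usual normalization. It holds if $|x^\top\theta_t|\le1\le\beta_T^\circ$ for all offered actions, and also if $\lambda\ge L^2$. The next theorem improves the leading constant and covers all horizons at once. Its confidence level need not be the one given to the algorithm.

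\begin{theorem}[Time-uniform regret]\label{thm:uniform}
Let $N\ge2$ and $\delta,\alpha\in(0,1)$. With the published radius, with probability at least $1-\alpha$, simultaneously for all $T\ge1$,
\[
\Reg_T\le D_T+\bigl(c_\sigma d\sqrt{\log N}+C\bigr)\frac{T}{\sqrt N}+CN\log N\,\log\frac2\alpha .
\]
\end{theorem}

\subsection{Optimality among all schedules}

An algorithm that forgets keeps paying for exploration even when nothing changes. For a deterministic schedule $\beta=(\beta_t)_{t\ge0}$, we measure this price by
\[
\rho(\beta)=\sup\ \limsup_{T\to\infty}\frac{\E\Reg_T}{T},
\]
where the supremum is over the stationary environments of Section~\ref{sec:background}. Schedules may depend on $N$ and need not be monotone or bounded.

\begin{theorem}[Optimality]\label{thm:optimal}
For every fixed $d\ge1$ and $\delta\in(0,1)$, as $N\to\infty$,
\begin{equation}\label{eq:optimal}
\rho(\beta^\circ)\ \sim\ \inf_\beta\rho(\beta)\ \sim\ c_\sigma\,d\sqrt{\frac{\log N}{N}} .
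\end{equation}
Moreover, suppose that $\beta_t\to\beta_\infty$ for each $N$, and that $\beta_\infty^2/\log N\to c\in[0,\infty)$. Then
\begin{equation}\label{eq:phases}
\rho(\beta)=
\begin{cases}
N^{-o(1)},&c\le d-1,\\
N^{-(c-d+1)/2+o(1)},&d-1<c\le d,\\
(\sqrt{c/d}+o(1))\,\rho(\beta^\circ),&c>d.
\end{cases}
\end{equation}
\end{theorem}

The published radius has $c=d$, the point where the last two regimes meet. Below it, the regret is dominated by rare periods in which a good action is badly underestimated. Above it, the regret is dominated by unnecessary exploration. The theorem also shows what D-LinUCB gains by maintaining the second matrix $\tV_t$: a factor $\sqrt{d/(d+1)}$ in the worst case.

\section{What Holds Uniformly over Time}\label{sec:upper}

The upper bounds have three ingredients. The first controls failures of optimism, the second controls the estimation error at the chosen actions, and the third controls the sum of the widths.

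\subsection{The total excess over the bounded radius}

For a deterministic radius $\beta_t=\sqrt\lambda B+r$ with $r>0$, define the \emph{excess}
\begin{equation}\label{eq:excess}
m_t=L\,\lambda_{\min}(\tV_t)^{-1/2}\bigl(\|S_t\|_{\tV_t^{-1}}-r\bigr)_+ .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:widths}, every $x$ with $\|x\|\le L$ satisfies
\begin{equation}\label{eq:band}
|x^\top\varepsilon_t|\le\|V_t^{-1}x\|_{\tV_t}\bigl(\|S_t\|_{\tV_t^{-1}}+\sqrt\lambda B\bigr)\le\beta_t\sigma_t(x)+m_t .
\end{equation}
Thus $m_t$ bounds, in units of reward, the amount by which any confidence interval misses at time $t$.

Here is why the excess over $r_t$ is small. A violation costs about $\lambda_{\min}(\tV_t)^{-1/2}$. But $r_t$ is computed as though every eigenvalue were equal to $u_t$. A small eigenvalue leaves part of the radius unused, which makes a violation rarer by a factor of about $(\lambda_{\min}(\tV_t)/u_t)^{1/2}$. The eigenvalue cancels from the product.

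\begin{lemma}\label{lem:excess}
Fix $0\le t_0\le t$ and $r>0$. Define $m$ as in \eqref{eq:excess}, with the sums in $S_t$ and $\tV_t$ restricted to rounds $s>t_0$. Let
\[
\mu=\frac{L}{r\sqrt{eu_t}}\Bigl(\frac{u_t}\lambda\Bigr)^{d/2}e^{-r^2/2}.
\]
Then $\E[m\mid\F_{t_0}]\le\mu$, and $\E[e^{\xi m}\mid\F_{t_0}]\le1+e\xi\mu$ for $0\le\xi\le r\sqrt\lambda/L$.
\end{lemma}

\begin{proof}
Take $S,U,M$ from \eqref{eq:mixture} with $Z_s=\gamma^{t-s}X_s$. Since $\tr U\le du_t$, the AM--GM inequality for the largest $d-1$ eigenvalues gives
\[
\frac{\det U}{\lambda_{\min}(U)}\le\Bigl(\frac{du_t}{d-1}\Bigr)^{d-1}\le e\,u_t^{d-1}.
\]
For $d=1$ the left side equals one, so the final bound still holds. Put $w=L\lambda_{\min}(U)^{-1/2}$ and $y=(\|S\|_{U^{-1}}^2-r^2)/2$. Then
\[
we^y=w\,(\det U/\lambda^d)^{1/2}e^{-r^2/2}M\le er\mu M .
\]
On $\{m>0\}$ we have $m\le wy/r\le we^{y-1}/r\le\mu M$. On the same event, convexity and $\xi w/r\le1$ give $e^{\xi m}-1\le(\xi w/r)(e^y-1)\le e\xi\mu M$. Now apply \eqref{eq:mixture}.
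\end{proof}

For $r=r_t$, the value of $\mu$ is
\begin{equation}\label{eq:mu}
\mu_t=\frac{\delta L}{r_t\sqrt{eu_t}}\le\frac{\delta}{\sqrt{ev_t}}\qquad(t\ge1),
\end{equation}
where we used $r_t^2\ge d(1-\lambda/u_t)=L^2v_t/u_t$. The sequence $\mu_t$ decreases to a limit $\mu_\infty>0$. Because the process forgets its past, the bound in expectation extends to the whole trajectory.

\begin{proposition}[Time-uniform excess bound]\label{prop:excess}
Let $m_t$ be the excess over $r_t$, and let $n$ be the least positive integer with $8L^2N\gamma^n\le\lambda\mu_\infty$. For any predictable actions of norm at most $L$ and any $\alpha\in(0,1)$,
\[
\mathbb P\Bigl(\exists T\ge1:\ \sum_{t=1}^Tm_t>3\sum_{t=1}^T\mu_t+\frac{4nL}{r_0\sqrt\lambda}\log\frac3\alpha\Bigr)\le\alpha .
\]
For $N\ge2$ we have $n\le CN\log N$.
\end{proposition}

The proof is in Appendix~\ref{app:excess}.

\subsection{A single supermartingale for the discounted process}

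\citet{Wu26} showed that the fixed-time mixtures normalized by $\tV_t$ do not form a supermartingale. With the normalizer $V_t$ and a deterministic compensator they do, and there is room left for a running sum.

\begin{lemma}\label{lem:average}
Let $Q_t=\|S_t\|_{V_t^{-1}}^2$. The process
\[
G_t=\Bigl(\frac{\gamma^{dt}\lambda^d}{\det V_t}\Bigr)^{1/2}\exp\Bigl(\frac{Q_t}2+\frac1{2N}\sum_{s<t}Q_s\Bigr)
\]
is a supermartingale with $G_0=1$. Hence $\E\sum_{t<T}Q_t\le N\Lambda_T$, and with probability at least $1-\alpha$,
\[
\sum_{t<T}Q_t\le N\bigl(\Lambda_T+2\log(1/\alpha)\bigr)\quad\text{for all }T\ge1 .
\]
\end{lemma}

\begin{proof}
We have $S_t=\gamma S_{t-1}+\eta_tX_t$ and $V_t\succeq\gamma V_{t-1}+X_tX_t^\top$. The Gaussian integral, Tonelli's theorem and sub-Gaussianity give
\begin{align*}
\E\Bigl[\frac{e^{Q_t/2}}{\sqrt{\det V_t}}\Bigm|\F_{t-1}\Bigr]
&=(2\pi)^{-d/2}\int\E\bigl[e^{x^\top S_t-x^\top V_tx/2}\mid\F_{t-1}\bigr]\,dx\\
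&\le(2\pi)^{-d/2}\int e^{\gamma x^\top S_{t-1}-\gamma x^\top V_{t-1}x/2}\,dx
=\frac{e^{\gamma Q_{t-1}/2}}{\sqrt{\gamma^d\det V_{t-1}}}.
\end{align*}
Since $\gamma+1/N=1$, this is the supermartingale property. Also $\det V_T\le(\lambda+L^2N/d)^d$, so $\sum_{t<T}Q_t\le N(\Lambda_T+2\log G_T)$. Jensen's and Ville's inequalities give the two bounds.
\end{proof}

In particular, the long-run average of $Q_t$ is at most $d+O(1/N)$ for every adaptive design. The factor $\log N$ in the squared radius does not appear in this average.

\subsection{The sum of the widths}

Let $a_t=\|X_t\|_{V_{t-1}^{-1}}^2$. Since $\det V_t\ge\gamma^d(1+a_t)\det V_{t-1}$ and $a_t\le L^2/\lambda$, we have the standard estimates
\begin{equation}\label{eq:potential}
\sum_{t\le T}\log(1+a_t)\le\Lambda_T,\qquad \sum_{t\le T}a_t\le C\Lambda_T .
\end{equation}
They do not give the right constant for D-LinUCB. For that we correct $\log\det V_t$ by a trace that involves both matrices.

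\begin{lemma}[Sharp potential bound]\label{lem:widths}
For $N\ge2$ and every sequence of actions of norm at most $L$,
\[
\sum_{t=1}^T\sigma_{t-1}(X_t)\le s_NT+C\bigl(T/N+\sqrt N\log N\bigr).
\]
\end{lemma}

The proof is in Appendix~\ref{app:widths}. The designs in Appendix~\ref{app:large} show that the leading term cannot be improved.

\section{Where Other Radii Fail}\label{sec:lower}

All environments in this section are stationary and have independent standard Gaussian noise. The proofs are in Appendix~\ref{app:lower}.

\subsection{Smaller and larger radii}

For a deterministic schedule $\beta$ and $c>0$, let $f_c(\beta)$ be the upper density of the set $\{t:\beta_t^2\le c\log N\}$.

\begin{proposition}[Small radii]\label{prop:small}
Fix $c>0$ and $\kappa>(c-d+1)_+$. For all sufficiently large $N$, every deterministic schedule satisfies $\rho(\beta)\ge f_c(\beta)N^{-\kappa/2}$.
\end{proposition}

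The environment uses each of the last $d-1$ coordinates to push the estimate of the first coordinate down. Each of them adds about $\log N$ to its squared standardized error. An unlucky stretch of noise, which has probability about $N^{-\kappa/2}$, adds another $\kappa\log N$. The total exceeds the squared radius, and the algorithm then rejects a good action for $N^{1-o(1)}$ rounds. Forgetting allows the environment to repeat this attempt indefinitely.

\begin{proposition}[Large radii]\label{prop:large}
Fix $c,\epsilon>0$. For all sufficiently large $N$, every deterministic schedule satisfies $\rho(\beta)\ge(1-f_c(\beta)-\epsilon)\,s_N\sqrt{c\log N}$.
\end{proposition}

\subsection{The anytime radius and the determinant radius}

Two modifications of the published radius look natural. One is to make it valid at all times, which forces a nondecreasing schedule to diverge \citep{Wu26}. The other is to keep the determinant instead of relaxing it:
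\begin{equation}\label{eq:det}
\beta_t=\sqrt\lambda B+\sqrt{2\log(1/\delta)+\log\det(\tV_t/\lambda)}.
\end{equation}

\begin{proposition}\label{prop:alternatives}
Let $N\ge2$.
\begin{enumerate}
\item[(a)] For any deterministic $\beta_t\to\infty$, there is an environment with two fixed actions in which $\E\Reg_T/T\to LB$.
\item[(b)] For the radius \eqref{eq:det}, there is an environment in which $\liminf_T\Reg_T/T\ge1/C$ almost surely.
\end{enumerate}
\end{proposition}

Neither lower bound improves as the memory grows. The original argument for \eqref{eq:claimed} applies equally to the radius \eqref{eq:det}, and by part (b) its conclusion is then false for large $N$ and $T$. So the error found by Wu does matter for regret, and any proof of Theorem~\ref{thm:claimed} must use the slack in $r_t$.

\section{Related Work and Downstream Consequences}\label{sec:related}

\subsection{Consequences and scope}

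Theorem~\ref{thm:optimal} gives the cost of each available repair. The union bound for a horizon $T=N^a$ produces $c=d+2a$, and so multiplies the worst-case long-run regret by $\sqrt{1+2a/d}$. The choice $\delta=N^{-1/2}$, which makes it affordable to charge every failed round in full, multiplies it by $\sqrt{1+1/d}$. The infinite-horizon repair falls under Proposition~\ref{prop:alternatives}(a). A correction is still necessary when the goal is a confidence sequence.

Inequality \eqref{eq:band} and Proposition~\ref{prop:excess} hold for any rule of choosing actions, so they are available to other analyses that use $r_t$. We have not checked the generalized linear, kernel and reinforcement-learning results listed by \citet{Wu26}. Proposition~\ref{prop:alternatives}(b) shows that the form of the radius can decide such cases. The bound of \citet{RVC19} on the drift term has an unrelated gap \citep{ZZ21}, which we do not repair.

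Our optimality statement concerns deterministic radii for the two index rules, in fixed dimension. Its lower bounds use action sets that depend on past rewards. A smaller radius may be preferable for fixed or oblivious action sets.

\subsection{Origins of the techniques}

\paragraph{Adaptive designs.}
The recursion in the proof of Proposition~\ref{prop:small} is a regularized form of the example by which \citet{LW82} showed that least squares can be inconsistent. The $d\log T$ cost of adaptive covariates is studied by \citet{KDLMW21} and \citet{Lat23}. We combine the recursion with a large deviation and with forgetting to obtain the exact regret exponent.

\paragraph{Charging the overshoot.}
Paying for the size of a confidence failure is familiar from MOSS \citep{AB09} and from \citet{LWZ19}. Those algorithms choose their confidence levels for this purpose. Lemma~\ref{lem:excess} shows that the ordinary trace relaxation has the same effect.

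\paragraph{Forgetting-factor least squares.}
The quadratic form $Q_t$ is a classical Lyapunov function for recursive least squares; see \citet{LW82} and, with forgetting, \citet{GLP93}. Lemma~\ref{lem:average} is an exponential version of its contraction, proved by the mixture calculation of \citet{APS11}.

\appendix

\section{Proofs for Section~\ref{sec:results}}\label{app:main}

Apply \eqref{eq:band} to the best action of round $t+1$, whose index is at most that of $X_{t+1}$. This gives
\begin{equation}\label{eq:gap}
g_{t+1}\le\beta_t\sigma_t(X_{t+1})+X_{t+1}^\top\varepsilon_t+m_t+2L\|b_t\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:claimed}}

Apply \eqref{eq:band} also to $X_{t+1}$, and use \eqref{eq:widths} and $g_{t+1}\le2\beta_T^\circ$. For $t<T$ we obtain
\[
g_{t+1}\le2\beta_T^\circ\min\{1,\sqrt{a_{t+1}}\}+2m_t+2L\|b_t\| .
\]
Since $\min\{1,a\}\le\log(1+a)/\log2$, Cauchy--Schwarz and \eqref{eq:potential} bound the sum of the first terms by $2\beta_T^\circ\sqrt{T\Lambda_T/\log2}$.

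Next, $u_t\ge\gamma^2u_{t-1}+L^2/d$. Therefore
\[
\frac{L^2}{du_t}\le1-\frac{\gamma^2u_{t-1}}{u_t}\le\log\frac{u_t}{\gamma^2u_{t-1}},
\qquad\text{and so}\qquad\sum_{t=1}^T\frac{L^2}{u_t}\le2\Lambda_T .
\]
We have $m_0=0$. By Lemma~\ref{lem:excess}, \eqref{eq:mu} and Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{t<T}m_t\le\frac1\delta\sum_{t=1}^T\mu_t\le\frac{\sqrt{2T\Lambda_T}}{r_0\sqrt e}\le\frac{\beta_T^\circ\sqrt{2T\Lambda_T}}{r_0^2\sqrt e}.
\]
Finally, $r_0^2\ge2\log8$, and
\[
\frac2{\sqrt{\log2}}+\frac{2\sqrt2}{2\sqrt e\,\log8}<2.403+0.413<2\sqrt2 .
\]
This proves \eqref{eq:claimed}.\qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Here we use instead $X_{t+1}^\top\varepsilon_t\le\sqrt{a_{t+1}Q_t}+\sqrt\lambda B\,\sigma_t(X_{t+1})$. Then \eqref{eq:gap} gives
\begin{equation}\label{eq:gap2}
g_{t+1}\le(\beta_t+\sqrt\lambda B)\sigma_t(X_{t+1})+\sqrt N\,a_{t+1}+\frac{Q_t}{\sqrt N}+m_t+2L\|b_t\| .
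\end{equation}
We sum over $t<T$. Since $\beta_t^\circ\le\sqrt{d\log N}+C$, Lemma~\ref{lem:widths} bounds the first sum by
\[
\bigl(c_\sigma d\sqrt{\log N}+C\bigr)T/\sqrt N+CN\log N .
\]
We have $\Lambda_T\le C(T/N+\log N)$. By \eqref{eq:potential} and Lemma~\ref{lem:average} at level $\alpha/2$, the next two sums total at most $CT/\sqrt N+C\sqrt N\log(2N/\alpha)$ for all $T$. Also $v_t\ge\min\{t,N\}/16$, so \eqref{eq:mu} gives $\sum_{t=1}^T\mu_t\le C(T/\sqrt N+\sqrt N)$. Proposition~\ref{prop:excess} at level $\alpha/2$ now bounds the sum of the excesses and completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

\emph{Upper bounds.} Suppose that $\beta_t\to\beta_\infty>\sqrt\lambda B+1$. Finitely many initial rounds do not affect $\rho$. Take expectations in \eqref{eq:gap2}, average over time, and use \eqref{eq:potential} and Lemmas~\ref{lem:excess}--\ref{lem:widths}. Since $u_t\le CN$, we obtain
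\[
\rho(\beta)\le\beta_\infty\Bigl(s_N+\frac CN\Bigr)+\frac C{\sqrt N}+CN^{(d-1)/2}\exp\Bigl(-\frac{(\beta_\infty-\sqrt\lambda B)^2}2\Bigr).
\]
For $\beta^\circ$, the exponential is at most $CN^{-d/2}$. This gives the upper bound in \eqref{eq:optimal}. If $\beta_\infty^2\sim c\log N$ with $c>d-1$, the last term is $N^{-(c-d+1)/2+o(1)}$. This gives the upper bounds in the last two cases of \eqref{eq:phases}. In the first case, use $\rho\le2LB$.

\emph{Lower bounds.} Fix $\epsilon>0$, $c'\in(d-1,d)$ and $\kappa\in(c'-d+1,1)$, and consider any schedule. If $f_{c'}(\beta)\ge\epsilon$, Proposition~\ref{prop:small} gives $\rho(\beta)\ge\epsilon N^{-\kappa/2}$, which exceeds $s_N\sqrt{d\log N}$ for large $N$. Otherwise Proposition~\ref{prop:large} gives $\rho(\beta)\ge(1-2\epsilon)s_N\sqrt{c'\log N}$. The thresholds on $N$ do not depend on the schedule. Letting $c'\uparrow d$ and $\epsilon\downarrow0$ proves \eqref{eq:optimal}.

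For \eqref{eq:phases} and large $N$, we have $f_{c'}(\beta)=1$ if $c'>c$, and $f_{c'}(\beta)=0$ if $c'<c$. When $c\le d$, apply Proposition~\ref{prop:small} with $c'\downarrow c$ and $\kappa\downarrow(c-d+1)_+$. When $c>d$, apply Proposition~\ref{prop:large} with $c'\uparrow c$ and $\epsilon\downarrow0$.\qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{prop:excess}}\label{app:excess}

Put $\xi=r_0\sqrt\lambda/L$ and $\ell=\log(3/\alpha)$. Note that $\mu_t\le1/(\xi\sqrt e)$. Divide time into blocks $I_k=\{(k-1)n+1,\dots,kn\}$ and let $t_k=(k-2)_+\,n$. For $t\in I_k$, let $m_t'$ be the excess over $r_t$ computed from the rounds after $t_k$ only. Dropping rounds decreases $\tV_t$, and every dropped round is at most $t-n$. The triangle inequality therefore gives
\[
m_t\le m_t'+\frac{L^2}\lambda\sum_{s\le t-n}\gamma^{t-s}|\eta_s| .
\]
By the choice of $n$,
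\begin{equation}\label{eq:truncate}
\sum_{t=1}^Tm_t\le\sum_{t=1}^Tm_t'+\frac{\mu_\infty}8\sum_{s=1}^T|\eta_s| .
\end{equation}
We have $\E[e^{|\eta_s|}\mid\F_{s-1}]\le2\sqrt e\le e^2$. By Ville's inequality, with probability at least $1-\alpha/3$, $\sum_{s\le T}|\eta_s|\le2T+\ell$ for all $T$. The last term of \eqref{eq:truncate} is then at most $\frac14\sum_{t=1}^T\mu_t+\ell/(8\xi)$.

For each block, Jensen's inequality and Lemma~\ref{lem:excess} give
\[
\E\Bigl[\exp\Bigl(\frac\xi n\sum_{t\in I_k}m_t'\Bigr)\Bigm|\F_{t_k}\Bigr]
\le\frac1n\sum_{t\in I_k}(1+e\xi\mu_t)\le\exp\Bigl(\frac{e\xi}n\sum_{t\in I_k}\mu_t\Bigr).
\]
The sum over $I_k$ is $\F_{t_{k+2}}$-measurable. Hence the running product of $\exp\bigl(\frac\xi n\sum_{t\in I_k}(m_t'-e\mu_t)\bigr)$ over odd $k$ is a supermartingale, and so is the product over even $k$. Apply Ville's inequality to each at level $\alpha/3$, and round $T$ up to the end of its block. With probability at least $1-2\alpha/3$, for all $T$,
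\[
\sum_{t=1}^Tm_t'\le e\sum_{t=1}^T\mu_t+\frac{n\sqrt e}\xi+\frac{2n\ell}\xi .
\]
The claim follows because $e+\frac14<3$ and $\sqrt e/\log3+2+\frac18<4$. The bound on $n$ follows from $\gamma^n\le e^{-n/N}$ and $1/\mu_\infty\le CN$.\qed

\subsection{Proof of Lemma~\ref{lem:widths}}\label{app:widths}

Let $h=1/N\le1/2$ and $a_t'=a_t/(1+a_t)$. Then $\sqrt{a_t}\le\sqrt{a_t'}+a_t$, and $\sum_{t\le T}a_t\le C(T/N+\log N)$ by \eqref{eq:potential}.

For LB-WeightUCB, sum the inequality $2\sqrt{a_t'}\le\sqrt{dh}+\log(1+a_t)/\sqrt{dh}$. The claim follows from \eqref{eq:potential} and $\Lambda_T\le dT(h+h^2)+C\log N$.

For D-LinUCB, put $\nu=1/(d+1)$ and
\[
F_t=(1+\nu)\log\det V_t-\tr\bigl(V_t^{-1}(\tV_t+\nu\lambda I)\bigr).
\]
The trace lies in $[0,2d]$, so $F_T-F_0\le C\log N$. Fix $t$, write $a=a_t$, $a'=a_t'$ and $V=V_{t-1}$, and choose a unit vector $q$ with $V^{-1/2}X_t=\sqrt a\,q$. Define
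\[
P=V^{-1/2}\tV_{t-1}V^{-1/2},\qquad\Psi=\lambda V^{-1},\qquad p=q^\top Pq,\qquad\psi=q^\top\Psi q .
\]
Then $0\preceq\Psi\preceq P\preceq I$ and $\sigma_{t-1}(X_t)^2=ap$. Multiplying $V_t$ and $\tV_t$ by $V^{-1/2}$ on both sides gives, respectively,
\[
J=I+aqq^\top-h(I-\Psi),\qquad\widetilde J=P+aqq^\top-(2h-h^2)(P-\Psi).
\]
Consequently $F_t-F_{t-1}=\phi(a,h)$, where
\[
\phi(a,h)=(1+\nu)\log\det J-\tr\bigl(J^{-1}(\widetilde J+\nu\Psi)\bigr)+\tr(P+\nu\Psi).
\]
Regard $P,\Psi,q$ as fixed. On $[0,L^2/\lambda]\times[0,1/2]$ we have $J\succeq I/2$, so the second derivatives of $\phi$ are bounded by $C$, uniformly in $P,\Psi,q$. Thus
\begin{equation}\label{eq:taylor}
\phi(a,h)\ge\phi(a,0)+h\,\partial_h\phi(0,0)-Ch(a+h).
\end{equation}

We bound the two main terms. From $(I+aqq^\top)^{-1}=I-a'qq^\top$ and $\log(1+a)\ge a'$,
\begin{equation}\label{eq:jump}
\phi(a,0)=(1+\nu)\log(1+a)-a'(1-p-\nu\psi)\ge a'\bigl(p+\nu(1+\psi)\bigr).
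\end{equation}
Direct differentiation gives
\[
\partial_h\phi(0,0)=-(1+\nu)d+\tr\bigl((P-\Psi)(I+\Psi)\bigr)+(1+\nu)\tr\Psi^2 .
\]
Let $z=\Psi q-\psi q$, which is orthogonal to $q$. Then $\tr\Psi^2\ge\psi^2+\|z\|^2$. Also $I+\Psi\succeq(1+\psi-\|z\|^2)qq^\top$. Indeed, with respect to $\mathbb Rq\oplus q^\perp$, the difference dominates the positive semidefinite matrix $\left(\begin{smallmatrix}\|z\|^2&z^\top\\z&I\end{smallmatrix}\right)$. Since $P-\Psi\succeq0$ and $p-\psi\le1$, the two trace terms sum to at least
\[
(p-\psi)(1+\psi)+(1+\nu)\psi^2=p(1+\psi)-\psi+\nu\psi^2 .
\]
Using $2d=(1+\nu)d+\nu d^2$ and $d+1\le2d$, we obtain
\begin{equation}\label{eq:decay}
\partial_h\phi(0,0)+2d\ge p(1+\psi)+\nu\bigl(d^2-(d+1)\psi+\psi^2\bigr)\ge\nu(d-\psi)^2+p(1+\psi).
\end{equation}
By Cauchy--Schwarz,
\[
\bigl(p+\nu(1+\psi)\bigr)\bigl(\nu(d-\psi)^2+p(1+\psi)\bigr)\ge p\nu\bigl((d-\psi)+(1+\psi)\bigr)^2=(d+1)p .
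\]
Combining this with \eqref{eq:taylor}--\eqref{eq:decay} and the AM--GM inequality yields
\[
2\sqrt{(d+1)h\,a'p}\le F_t-F_{t-1}+2dh+Ch(a+h).
\]
Sum over $t$ and divide by $2\sqrt{(d+1)h}$. The claim follows from $d\sqrt{h/(d+1)}=s_N$ and $\sqrt{ap}\le\sqrt{a'p}+a$.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We say that the environment \emph{tests $y$ against $x$} if it offers $\{x,y\}$ when the index of $y$ is strictly smaller than that of $x$, and offers $\{x\}$ otherwise. This action set is predictable. The algorithm plays $x$ in both cases. In the first case it loses $(y-x)^\top\theta$, which will always be positive. We write $e_1,\dots,e_d$ for the standard basis and $\mathbf 1$ for their sum.

\subsection{Proof of Proposition~\ref{prop:small}}

The admissible range of $\kappa$ is open, so it suffices to prove $\rho(\beta)\ge f_c(\beta)N^{-\kappa/2-o(1)}$. All $o(1)$ terms below are deterministic and independent of the schedule.

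\paragraph{Step 1: an experiment without discounting.}
Let $k=\lceil\kappa\log N\rceil$, $n=\lceil N/\log N\rceil$ and $i_0=4\lambda/L^2$. Let $\tau\in(0,L]$ be a constant chosen below. The experiment first plays $\tau e_1$ for $k$ rounds. It then runs one stage of $n$ rounds for each $j=2,\dots,d$. Number the rounds and noises within a stage by $i=1,\dots,n$. The $i$th action is $(L/2)e_j+z_ie_1$, where
\[
z_i=\bar z_{i-1}+\tau\bar\eta_{i-1},\qquad
\bar z_i=\frac{z_1+\dots+z_i}{i+i_0},\qquad
\bar\eta_i=\frac{\eta_1+\dots+\eta_i}{i+i_0}.
\]
Since $\bar z_i-\bar z_{i-1}=\tau\bar\eta_{i-1}/(i+i_0)$, we have
\[
\max_i|z_i|\le\tau\Bigl(\sup_{i}|\bar\eta_i|+\sum_{i}\frac{|\bar\eta_{i-1}|}{i+i_0}\Bigr).
\]
The bracket is almost surely finite even for an infinite stage, by the strong law and $\E|\bar\eta_i|\le i^{-1/2}$. We can therefore fix $\tau$, independently of $N$, so that with probability at least $3/4$ all stages satisfy $\max_i|z_i|\le L/2$. All actions then have norm at most $L$.

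Let $W=\lambda I+\sum X_sX_s^\top$ and $S=\sum\eta_sX_s$, with sums over the experiment. The block of $W$ on coordinates $2,\dots,d$ is diagonal. By the Schur complement formula, $e_1^\top W^{-1}e_1=1/H$ and $e_1^\top W^{-1}S=H'/H$, where
\[
H=W_{11}-\sum_{j\ge2}\frac{W_{1j}^2}{W_{jj}},\qquad
H'=e_1^\top S-\sum_{j\ge2}\frac{W_{1j}\,e_j^\top S}{W_{jj}} .
\]
Put $\omega_i=1-1/(i+i_0)$ and $\Sigma=\sum_{i\le n}\omega_i\bar\eta_{i-1}^2$. The contribution of one stage to $H'$ is
\[
\sum_{i\le n}z_i\eta_i-(n+i_0)\bar z_n\bar\eta_n
=\sum_{i\le n}\omega_i(z_i-\bar z_{i-1})(\eta_i-\bar\eta_{i-1})
=-\tau\Sigma+\tau\sum_{i\le n}\omega_i\bar\eta_{i-1}\eta_i .
\]
The first equality is the usual updating identity for a sample covariance and follows by induction on $n$. The same identity shows that the stage contributes $\tau^2\Sigma$ to $H$.

We have $\E\Sigma=\log n+O(1)$. The $\bar\eta_i$ are centered and jointly Gaussian, with covariances in $[0,1/\max\{i,i'\}]$. Hence $\operatorname{Var}\Sigma\le2\sum_{1\le i,i'\le n}\max\{i,i'\}^{-2}=O(\log n)$. The martingale $\sum_i\omega_i\bar\eta_{i-1}\eta_i$ also has variance $O(\log n)$. By Chebyshev's inequality, with probability tending to one, each stage contributes $(1+o(1))\tau^2\log N$ to $H$ and $-(1+o(1))\tau\log N$ to $H'$.

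Independently of the stages, the first $k$ noises sum to at most $-k$ with probability $N^{-\kappa/2-o(1)}$. These rounds then contribute $\tau^2k$ to $H$ and at most $-\tau k$ to $H'$. So there is an event $E$ of probability at least $N^{-\kappa/2-o(1)}$ on which all $|z_i|\le L/2$ and
\begin{equation}\label{eq:experiment}
\|e_1\|_{W^{-1}}^2=\frac{1+o(1)}{\tau^2(\kappa+d-1)\log N},\qquad
e_1^\top W^{-1}S\le-\frac{1-o(1)}\tau .
\end{equation}

\paragraph{Step 2: the discounted environment.}
Since $\kappa+d-1>c$, we can choose a constant $\vartheta\in(0,B]$ with $\tau\vartheta<1-\sqrt{c/(\kappa+d-1)}$. Let $\theta=\vartheta e_1$. The environment repeats an epoch with three parts.
\begin{enumerate}
\item It offers $\{0\}$ for $\lceil N\log^2N\rceil$ rounds.
\item It runs the experiment using singleton action sets. If some $|z_i|$ exceeds $L/2$, it replaces that action and the remaining actions of the experiment by $0$.
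\item It tests $Le_1$ against $0$ for $n$ rounds.
\end{enumerate}
Fix a test round $t+1$, and let $W,S,E$ refer to the experiment as played in its epoch. Earlier epochs contribute to $V_t$ a matrix of norm at most $L^2Ne^{-\log^2N}$. They contribute to $S_t$ a vector of expected norm at most $LNe^{-\log^2N}$. For large $N$, this vector has norm at most one except with probability $N^{-\kappa}$.

At time $t$, the weights of the current experiment lie in $[1-\epsilon_N,1]$, where $\epsilon_N=(k+dn)/N\to0$. Therefore
\[
(1-o(1))W\preceq V_t\preceq(1+o(1))W .
\]
The experiment contributes $S-\epsilon_N\sum_s\pi_s\eta_sX_s$ to $S_t$, with deterministic $\pi_s\in[0,1]$. Apply \eqref{eq:mixture} and Markov's inequality at level $N^{-\kappa}$, once with $Z_s=X_s$ and once with $Z_s=\pi_sX_s$. In both cases $U\preceq W$, and $\log\det(W/\lambda)=O(\log N)$. Outside an event of probability $3N^{-\kappa}$, it follows that
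\[
\|S\|_{W^{-1}}=O(\sqrt{\log N}),\qquad\|S_t-S\|_{W^{-1}}=o(\sqrt{\log N}).
\]
If $E$ also holds, then $|e_1^\top V_t^{-1}S_t-e_1^\top W^{-1}S|\le\|e_1\|_{W^{-1}}\,o(\sqrt{\log N})=o(1)$. Moreover,
\[
e_1^\top\widehat\theta_t=\vartheta-\lambda\vartheta\,e_1^\top V_t^{-1}e_1+e_1^\top V_t^{-1}S_t\le\vartheta+e_1^\top V_t^{-1}S_t .
\]
If $\beta_t^2\le c\log N$, then \eqref{eq:widths} and \eqref{eq:experiment} give
\[
e_1^\top\widehat\theta_t+\beta_t\sigma_t(e_1)\le\vartheta-\frac1\tau+\frac1\tau\sqrt{\frac c{\kappa+d-1}}+o(1)<0 .
\]
The algorithm is then offered $Le_1$ and rejects it. Thus every test round with $\beta_t^2\le c\log N$ has expected regret at least $L\vartheta\,(\mathbb P(E)-3N^{-\kappa})\ge N^{-\kappa/2-o(1)}$.

\paragraph{Step 3: aligning the tests with the schedule.}
Let $p$ be the length of an epoch, so that $n/p=N^{-o(1)}$. Consider the $p$ environments obtained by prepending $0,\dots,p-1$ rounds with action set $\{0\}$. Every sufficiently late round is a test round in exactly $n$ of them. The average of $\E\Reg_T/T$ over these environments therefore has upper limit at least $f_c(\beta)(n/p)N^{-\kappa/2-o(1)}$. The same holds for at least one of them.\qed

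\subsection{Proof of Proposition~\ref{prop:large}}\label{app:large}

We may assume $\epsilon<1/4$. Put $\bar\beta=\sqrt{c\log N}$ and $\Delta=(1-4\epsilon)\bar\beta s_N$, so that $\Delta\to0$. For large $N$ we construct below a parameter $\theta$, deterministic actions $x_t,y_t$, and a set $\mathcal T$ of rounds of density at least $1-\epsilon$. They have the property that, when the $x_t$ are played,
\begin{equation}\label{eq:design}
(y_t-x_t)^\top\theta=\Delta,\qquad\sigma_{t-1}(x_t)\ge(1-\epsilon)s_N,\qquad\sigma_{t-1}(y_t)\le\epsilon s_N\qquad(t\in\mathcal T).
\end{equation}
The environment tests $y_t$ against $x_t$ for $t\in\mathcal T$, and otherwise offers $\{x_t\}$.

The played actions are deterministic. Hence $x^\top(\widehat\theta_{t-1}-\theta)$ has variance at most $\sigma_{t-1}(x)^2$, and its mean is at most $\sqrt\lambda B\sigma_{t-1}(x)$ in absolute value. By Chebyshev's inequality, with probability $1-o(1)$ uniformly in $t$,
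\[
|x^\top(\widehat\theta_{t-1}-\theta)|\le\epsilon\bar\beta\,\sigma_{t-1}(x)\quad\text{for both }x\in\{x_t,y_t\}.
\]
If also $t\in\mathcal T$ and $\beta_{t-1}\ge\bar\beta$, the index of $x_t$ exceeds that of $y_t$ by at least
\[
\bigl((1-\epsilon)^2-\epsilon(1+\epsilon)\bigr)\beta_{t-1}s_N-\Delta\ge(1-3\epsilon)\bar\beta s_N-\Delta>0 .
\]
Such rounds have lower density at least $1-f_c(\beta)-\epsilon$, and each has expected regret $(1-o(1))\Delta$. Replacing $\epsilon$ by $\epsilon/6$ gives the proposition. It remains to arrange \eqref{eq:design}.

\paragraph{LB-WeightUCB, or D-LinUCB with $d=1$.}
Let $x_t$ cycle through $Le_1,\dots,Le_d$, and take $y_t=0$, $\theta=-(\Delta/L)\mathbf 1$ and $\mathcal T=\{t\ge N^2\}$. Then $\|\theta\|\le B$ for large $N$. The matrices $V_{t-1}$ and $\tV_{t-1}$ are diagonal. Uniformly on $\mathcal T$, their diagonal entries are asymptotic to $NL^2/d$ and $NL^2/(2d)$. In both cases $\sigma_{t-1}(x_t)\sim s_N$.

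\paragraph{D-LinUCB with $d\ge2$.}
Fix a large constant $K$ and let $n=\lceil KN\rceil$. Visit the coordinates cyclically in bursts of $n$ rounds. The $j$th action of a burst on coordinate $i$ is $\sqrt{\ell_j}\,e_i$, where $\ell_j=L^2\gamma^{(d-1)(n-j)}$ for $0\le j\le n$. Both matrices are diagonal, and after $j$ steps of the burst,
\[
V_{ii}\le\lambda+\frac{\ell_j}{1-\gamma^d},\qquad
\tV_{ii}\ge\ell_j\frac{1-\gamma^{(d+1)j}}{1-\gamma^{d+1}} .
\]
The first bound follows by induction, using $\gamma\ell_{j-1}=\gamma^d\ell_j$ within a burst and $\gamma^{(d-1)n}\ell_n=\ell_0$ between bursts. The second counts only the current burst.

Let $\mathcal T$ consist of the steps $j+1$ with $\sqrt KN\le j\le(K-\sqrt K)N-1$, in all bursts except the first. Its density is $1-2/\sqrt K-o(1)$. For fixed $K$, the $\ell_j$ are bounded away from zero as $N\to\infty$. So on $\mathcal T$,
\[
\sigma_{t-1}(x_t)^2=\frac{\ell_{j+1}\tV_{ii}}{V_{ii}^2}\ge\bigl(1-e^{-\sqrt K}-o(1)\bigr)\frac{d^2}{(d+1)N}=\bigl(1-e^{-\sqrt K}-o(1)\bigr)s_N^2 .
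\]
Let $i'$ be the coordinate of the preceding burst. Take
\[
\theta=\frac B{\sqrt d}\,\mathbf 1,\qquad y_t=\Bigl(\sqrt{\ell_{j+1}}+\frac{\Delta\sqrt d}B\Bigr)e_{i'} .
\]
Then $(y_t-x_t)^\top\theta=\Delta$. For large $N$ we have $\|y_t\|\le2Le^{-\sqrt K/2}\le L$, and
\[
V_{i'i'}\ge\gamma^jL^2\frac{1-\gamma^{dn}}{1-\gamma^d}\ge\frac{\gamma^jL^2N}{2d},\qquad
\tV_{i'i'}\le\lambda+\gamma^{2j}L^2N\le2\gamma^{2j}L^2N .
\]
Hence $\sigma_{t-1}(y_t)\le6de^{-\sqrt K/2}/\sqrt N$. Choosing first $K$ and then $N$ large gives \eqref{eq:design}.\qed

\subsection{Proof of Proposition~\ref{prop:alternatives}}

(a) Take $\mathcal A_t=\{0,Le_1\}$ and $\theta=-Be_1$. Whatever has been played,
\[
\sigma_t(e_1)\ge\frac{\sqrt\lambda}{\lambda+L^2N},\qquad \E\|\widehat\theta_t\|\le\frac{LN(LB+1)}\lambda .
\]
Since $\beta_t\to\infty$, Markov's inequality shows that the index of $Le_1$ is positive with probability tending to one. Each such round has regret $LB$.

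(b) Take $\theta=Be_1$ and $p=\lceil N\rceil$. Offer $\{Le_1\}$ in the rounds $kp+1$ for $k\ge0$, and test $Le_1$ against $0$ in all other rounds. Since $\gamma^p\le1/e$, we have $\lambda I\preceq\tV_t\preceq V_t\preceq(\lambda+2L^2)I$. The radius \eqref{eq:det} therefore satisfies $\beta_t\sigma_t(e_1)\le C$.

Let $A_{-1}=0$ and $A_k=\gamma^pA_{k-1}+LB+\eta_{kp+1}$. For $t=kp+1+j$ with $0\le j\le p-2$,
\[
e_1^\top\widehat\theta_t=\frac{L\gamma^jA_k}{(V_t)_{11}},\qquad\gamma^j\ge\frac14 .
\]
So there is a constant $C_0$, independent of $N$, such that $A_k\le-C_0$ makes the algorithm lose $LB$ in each of the next $p-1\ge p/2$ rounds. The sequence $(A_k)$ is a stable Gaussian autoregression. Its stationary law has mean in $[0,2LB]$ and variance in $[1,2]$. By the ergodic theorem, the event $A_k\le-C_0$ almost surely has limiting frequency at least $1/C$.\qed

\end{document}
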